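# Approximate Dynamic Programming for Constrained Linear Systems: A Direct Contraction Proof of Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate dynamic programming (ADP) replaces the long horizon of model predictive control (MPC) by one step and a learned cost-to-go. For constrained linear quadratic regulation (CLQR), He, Shi, van den Boom and De Schutter proved that the resulting controller, constrained to the maximal stabilizable set, is asymptotically stabilizing there if the relative error of the learned function is below an explicit threshold. This paper proves their theorem directly from the definition of the optimal cost. The threshold is exactly the condition for an explicit factor, which bounds the one-step change of the learned function, to be less than one. The proof needs no optimal policy, Bellman equation, finite-horizon reduction or Lyapunov theorem, and it gives exponential stability under the same hypotheses. Short proofs are also given for the accompanying error bound for sufficiently dense samples and for the variant without a successor constraint.

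## 1 Introduction

### 1.1 Background

MPC handles constraints by optimizing over a horizon at every time step. ADP moves most of this work offline: it fits a function $\hat J$ to the optimal value function $J$ and then looks only one step ahead. Stability depends on the quality of the fit.

He, Shi, van den Boom and De Schutter [1] study this question for CLQR, with $\hat J$ a convex piecewise quadratic (PWQ) neural network. Their main guarantee [1, Theorem 7] concerns the controller that keeps the next state in the maximal stabilizable set $\bar X$. This controller is recursively feasible. It is asymptotically stabilizing on $\bar X$ if the relative error of $\hat J$ there is at most $\zeta$, where

$$
\frac{1-\zeta^2}{\zeta}>2\gamma,\qquad \gamma\triangleq\sup_{x\in\bar X\setminus\{0\}}\frac{\hat J(x)}{x^TQx},\tag{1}
$$

and $Q$ is the state weight. Their proof obtains an optimal input from the equivalence of finite- and infinite-horizon problems [2] and applies the Bellman equation. It then bounds the increment of $\hat J$ with an additive error $2\zeta J$, converts (1) into a condition on $J$, and invokes a Lyapunov theorem.

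The underlying ideas are older. Comparing a greedy input with an optimal one is classical; see Singh and Yee [3]. Multiplicative bounds on the value function are the basis of the relaxed dynamic programming of Lincoln and Rantzer [4]. Bounding a value function by a multiple of the stage cost to obtain decay is standard in MPC [5, 6].

Stability under approximate or truncated value iteration is treated in [7, 8, 9], and for piecewise affine systems in [10]. Köhler, Zeilinger and Grüne [11] treat terminal costs that are approximate control Lyapunov functions, including horizon one, under input constraints. Hansson and Wahlberg [12] recently gave a short termination proof for greedy policies. It assumes the Bellman equation and stage costs bounded away from zero outside the target, and the latter fails in CLQR.

### 1.2 Novelties and contributions

The theorem and condition (1) belong to [1], and the comparison and decay ideas to the works above. The contribution here is a simpler derivation.

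1. We prove the theorem by a single contraction estimate, $\hat J(x^+)\le\rho\hat J(x)$, where $\rho<1$ is a rearrangement of (1). The proof invokes no external theorem.
2. The same argument gives an explicit exponential rate. It applies to any nonnegative $\hat J$ that meets the error bound and (1), provided that the one-step minimum is attained.
3. For convex PWQ functions and sufficiently dense samples, one Taylor expansion replaces the three-case derivation of $\zeta$ in [1].
4. For the network of [1], we recover the sublevel-set result [1, Corollary 1]. This includes checking that the comparison state lies where the error bound holds, a step not spelled out in [1].

## 2 Preliminaries

**Notations:** We write $|x|_Q^2=x^TQx$ and $|u|_R^2=u^TRu$. The Euclidean norm is $\|\cdot\|$, and $\partial S$ is the boundary of $S$. The functions $J^*_\infty$ and $\hat J(\cdot,\theta)$ of [1] are abbreviated to $J$ and $\hat J$.

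### 2.1 Infinite-horizon optimal control

Consider $x_{t+1}=Ax_t+Bu_t$ with constraints $x_t\in\mathcal X\subseteq\mathbb R^n$ and $u_t\in\mathcal U\subseteq\mathbb R^m$. Both sets are polyhedral neighborhoods of the origin.

**Assumption A1:** The weights $Q$ and $R$ are positive definite, and the pair $(A,B)$ is stabilizable.

An *admissible path from $x$* is a sequence $(z_k,v_k)_{k\ge0}$ in $\mathcal X\times\mathcal U$ with $z_0=x$, $z_{k+1}=Az_k+Bv_k$, and finite cost

$$
c=\sum_{k=0}^\infty\left(|z_k|_Q^2+|v_k|_R^2\right).
$$

Let $J(x)$ be the infimum of these costs, with $\inf\emptyset=\infty$, and let $\bar X=\{x: J(x)<\infty\}\subseteq\mathcal X$.

Clearly $J(0)=0$ and $J(x)\ge|x|_Q^2$. The set $\bar X$ is a neighborhood of the origin, because a stabilizing linear feedback generates an admissible path from every small $x$. The function $J$ is convex, because convex combinations of admissible paths are admissible and the cost is convex.

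### 2.2 Problem formulation

Given $\hat J:\mathbb R^n\to[0,\infty)$, the ADP controller at state $x$ applies

$$
\hat u\in\arg\min_u\left\{|u|_R^2+\hat J(Ax+Bu)\;:\;u\in\mathcal U,\ Ax+Bu\in\mathcal C\right\},\tag{2}
$$

where $\mathcal C=\bar X$ or $\mathcal C=\mathbb R^n$. The next state is $x^+=Ax+B\hat u$. The objective in [1] also contains $|x|_Q^2$, which does not affect the minimizers.

As in [1], the minimum is taken to be attained whenever (2) is feasible. Since $R$ is positive definite, this is automatic for continuous $\hat J$ and closed $\mathcal C$, which covers the setting of [1]. Ties may be broken arbitrarily.

The network of [1] is

$$
\hat J(x)=x^TP^*x+\sum_{i=1}^M r_i\max\{0,W_{i,\cdot}x+b_i\}^2,\qquad r_i\ge0,\ b_i<0,\tag{3}
$$

where $P^*$ is the positive definite solution of the algebraic Riccati equation. Each summand is continuous, convex and nonnegative, and the sum vanishes exactly at the origin.

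We say that $\hat J$ has *relative error at most $\zeta$* on a set $X_0\subseteq\bar X$ if

$$
(1-\zeta)J(x)\le\hat J(x)\le(1+\zeta)J(x)\qquad\forall x\in X_0.\tag{4}
$$

## 3 Analysis of the ADP controller

### 3.1 Upper bound of the approximation error

The theorem of [1] has a sampling assumption whose only role is to supply a constant $\zeta$ satisfying (4). We derive that constant here for completeness. Section 3.2 accepts any valid $\zeta$ and can be read independently.

In the sampling setup of [1], $\hat J$ is the network (3) and $X_0$ is a compact polyhedron. It is divided into finitely many full-dimensional polyhedral *cells*, on each of which both $J$ and $\hat J$ are quadratic. The cells are intersections of explicit MPC regions [13] with activation regions of the network. The origin lies only in the central cell, where $J=\hat J=x^TP^*x$.

**Assumption A2:** Such a division of $X_0$ is given, with a finite set of samples that meets the interior of every cell.

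We use only the samples $y$ interior to noncentral cells. Put $E=\hat J-J$, and choose $\bar e$ and $\bar e_{\rm grad}$ such that

$$
|E(y)|\le\bar e\,J(y),\qquad\|\nabla E(y)\|\le\bar e_{\rm grad}J(y)
$$

at all of them. Let $\beta_y=\|\nabla J(y)\|/J(y)$. Let $d_y$ be the largest distance from a point of the cell of $y$ to the nearest sample interior to that cell. Let $L_y$ and $\hat L_y$ bound the eigenvalues of the Hessians $H$ and $\hat H$ of $J$ and $\hat J$ on that cell.

**Lemma 1.** *Suppose that A1 and A2 hold and that $\beta_yd_y<1$ for all these samples. Then (4) holds for every*

$$
\zeta\ \ge\ \max_y\ \frac{1}{1-\beta_yd_y}\left(\bar e+\bar e_{\rm grad}d_y+\frac{\max\{L_y,\hat L_y\}\,d_y^2}{2J(y)}\right).\tag{5}
$$

**Proof.** On the central cell, $E=0$. For $x$ in another cell, let $y$ be the nearest sample interior to that cell, and put $h=x-y$. Then $\|h\|\le d_y$, and

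$$
\begin{aligned}
E(x)&=E(y)+\nabla E(y)^Th+\tfrac12\left(h^T\hat Hh-h^THh\right),\\
J(x)&\ge J(y)+\nabla J(y)^Th\ge(1-\beta_yd_y)J(y).
\end{aligned}
$$

By convexity, both quadratic forms lie in $[0,\max\{L_y,\hat L_y\}d_y^2]$, and so does the absolute value of their difference. Hence $|E(x)|/J(x)$ is at most the right-hand side of (5). ∎

**Remark 1.** The bound in [1] also requires $\beta_yd_y<1$. It has $L_y+\hat L_y$ in place of the maximum, so it follows from Lemma 1. In either bound, a piece with quadratic term $x^TPx$ calls for the constant $2\lambda_{\max}(P)$, rather than the value $\lambda_{\max}(P)$ suggested in [1].

### 3.2 Stability analysis

The following statement contains [1, Theorem 7]. It does not require $\hat J$ to have the form (3).

**Theorem 1.** *Suppose that A1 holds, and consider the controller (2) with $\mathcal C=\bar X$. It is recursively feasible from every $x_0\in\bar X$.*

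*Suppose further that (4) holds on $X_0=\bar X$ for some $\zeta>0$ satisfying (1). Then*

$$
\rho\triangleq(1+\zeta)\left(\frac1{1-\zeta}-\frac1\gamma\right)\in[0,1),
$$

*and every closed-loop trajectory from $x_0\in\bar X$ satisfies*

$$
|x_t|_Q^2\le\frac{\gamma}{1-\zeta}\,\rho^t\,|x_0|_Q^2,\qquad t=0,1,\dots\tag{6}
$$

*In particular, the origin is exponentially, and hence asymptotically, stable with domain of attraction $\bar X$.*

**Proof.** Let $x\in\bar X$, and take any admissible path $(z_k,v_k)$ from $x$, with cost $c$. Deleting its first step leaves an admissible path from $z_1$, so

$$
|v_0|_R^2+J(z_1)\le c-|x|_Q^2.\tag{7}
$$

Thus $z_1\in\bar X$, and $v_0$ is feasible in (2). Every feasible input leads back into $\bar X$, which proves recursive feasibility.

Now assume (1) and (4). Condition (1) forces $\zeta<1$ and $\gamma<\infty$, and on $\bar X$ we have

$$
(1-\zeta)|x|_Q^2\le(1-\zeta)J(x)\le\hat J(x)\le\gamma|x|_Q^2.\tag{8}
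$$

Hence $\gamma\ge1-\zeta$ and $\rho\ge0$. The inequality $\rho<1$ reads $\frac1{1-\zeta}-\frac1{1+\zeta}<\frac1\gamma$, which is (1).

Comparing $\hat u$ with $v_0$ in (2), and then using (4) at $z_1$ together with (7), gives

$$
\hat J(x^+)\le|v_0|_R^2+\hat J(z_1)\le(1+\zeta)\left(c-|x|_Q^2\right).\tag{9}
$$

Take the infimum over paths. By (8), $J(x)\le\hat J(x)/(1-\zeta)$ and $|x|_Q^2\ge\hat J(x)/\gamma$, so

$$
\hat J(x^+)\le(1+\zeta)\left(J(x)-|x|_Q^2\right)\le\rho\,\hat J(x).\tag{10}
$$

Therefore $\hat J(x_t)\le\rho^t\hat J(x_0)$, and (8) turns this into (6). ∎

When $\bar X$ is not available, the successor constraint is dropped in [1], and the error is bounded only on a smaller set. The same estimate applies once we know that $z_1$ lies in that set.

**Corollary 1.** *Suppose that A1 holds, $\mathcal C=\mathbb R^n$, and $\hat J$ is the network (3). Let (4) hold with $\zeta>0$ on a compact neighborhood $X_0\subseteq\bar X$ of the origin. Put*

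$$
\chi=\min_{x\in\partial X_0}\hat J(x),\qquad\Omega=\{x\in\mathbb R^n:\hat J(x)\le\chi\}.
$$

*Suppose that (1) holds with $\gamma$ defined as the supremum over $\Omega\setminus\{0\}$. Then $\Omega\subseteq X_0$, and every closed-loop trajectory from $\Omega$ remains in $\Omega$, obeys the constraints, and satisfies (6).*

**Proof.** We have $\chi>0$, so $\Omega$ is a neighborhood of the origin. If $z\notin X_0$, then $sz\in\partial X_0$ for some $s\in(0,1)$. Both $J$ and $\hat J$ are convex and vanish at the origin. Together with (4) at $sz$, this gives

$$
\chi\le\hat J(sz)\le s\min\{\hat J(z),(1+\zeta)J(z)\}.
$$

Consequently,

$$
\min\{\hat J(z),(1+\zeta)J(z)\}\le\chi\quad\Longrightarrow\quad z\in X_0.\tag{11}
$$

In particular $\Omega\subseteq X_0\subseteq\mathcal X$. So (8) holds on $\Omega$, and $0\le\rho<1$ as before.

Let $x\in\Omega$. The second inequality in (10) uses only (8), so $(1+\zeta)(J(x)-|x|_Q^2)\le\rho\chi<\chi$. By (7), every admissible path from $x$ with cost close enough to $J(x)$ has $(1+\zeta)J(z_1)<\chi$. By (11), its state $z_1$ lies in $X_0$.

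Hence (9) holds for these paths, and (10) follows. Thus $x^+\in\Omega$, and iteration gives (6). ∎

### 3.3 Complexity of the proof

Table 1 compares the proof of Theorem 1 with the original one. Both compare $\hat u$ with an input that is good for the infinite-horizon problem. The savings come from two choices.

First, the comparison input is taken from an arbitrary admissible path. This gives feasibility and the cost estimate in the single line (7), and the existence of an optimal path never comes up.

Second, the error is kept as a factor. Both $J(x)$ and $|x|_Q^2$ can then be replaced by multiples of $\hat J(x)$. Condition (1) appears in its stated form, and the resulting geometric bound gives stability and convergence together.

**Table 1.** Ingredients of the two proofs.

| Step | Proof in [1] | Proof of Theorem 1 |
|---|---|---|
| Comparison input | Optimal MPC input, via the equivalence theorem [2] | First input of any admissible path |
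| Property of $J$ | Bellman equation | Definition as an infimum |
| Decrease | Additive estimate and a second estimate converting (1) | One chain, (9)–(10) |
| Final step | Lyapunov theorem, with a continuity check | Iteration of (10) |
| Conclusion | Asymptotic stability | Exponential stability with explicit constants |

## 4 Numerical examples

Estimate (6) needs only the two numbers already computed when checking (1). Table 2 evaluates it for the values reported in [1]. We have not recomputed those values, so the entries are conditional on their validity (see Remark 1).

**Table 2.** Constants in (6). The last two columns are rounded upward.

| Example in [1] | Result used | $\zeta$ | $2\gamma$ | $\gamma/(1-\zeta)$ | $\rho$ |
|---|---|---|---|---|---|
| 1: input constraints | Corollary 1 | 0.188 | 4.904 | 3.02 | 0.979 |
| 3: state and input constraints | Theorem 1 | 0.0745 | 9.853 | 5.33 | 0.943 |

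## 5 Conclusions and future work

Under the error bound and threshold of [1], the approximate value function contracts along the closed loop. This follows by deleting the first step of an admissible path, and it proves the stability theorem of [1] with an exponential rate. Convexity is used only in Lemma 1 and Corollary 1, and the PWQ structure only in Lemma 1. Whether these properties allow a weaker threshold than (1) is not addressed here.
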